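# Binary Mean Field Stochastic Games: Uniqueness and Global Stability under Steep Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean field game of Huang and Ma, in which a player's state deteriorates at random and can be reset at a cost. We assume a product cost, a lower bound on the transition density and Lipschitz conditions. If the positive externality rises steeply enough across an interior critical level of the population mean, the game has exactly one equilibrium for every horizon and initial distribution. Away from the terminal time, this equilibrium approaches the stationary one exponentially fast, at a rate independent of the discount factor. Lasry–Lions monotonicity is not required. The results extend to a finite-state common noise that moves the critical level slowly. Examples with uniform noise show that both uniqueness and convergence can fail without steepness.

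## 1 Introduction

Mean field game theory replaces a game among many players by a control problem for one player and a consistency condition for the population [16, 18]. In Markov decision models one usually computes only a stationary equilibrium [1, 17, 19]. This predicts the behavior of a population that starts elsewhere only if the time-dependent equilibria converge to it. To predict the transition as well, one needs the time-dependent equilibrium to be unique.

Known results on these two questions rest mainly on monotonicity or on weak interaction. Convergence has been proved under Lasry–Lions monotonicity [7, 12], under small violations of it [10], and under displacement monotonicity [9]. Other sign conditions for uniqueness appear in [13, 20]. The anti-monotonicity condition of Mou and Zhang [20], which concerns controlled diffusions, is close in spirit to our hypothesis because it asks certain coefficients to be large. In discrete time, Aydın, Başar and Saldi [3] obtain uniqueness and exponential error bounds for regularized games with small Lipschitz constants. For impulse control there are uniqueness results under monotonicity [5], stationary solutions [8], and an analysis of the linearized dynamics in a price setting model [2].

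Huang and Ma [14, 15] introduced a model, motivated by network security and vaccination, that calls for a different argument. A player's risk level $x$ increases at random until the player pays to reset it. The running cost is $R_1(x)R_2(z)$, where $z$ is the population mean, and an increasing $R_2$ expresses positive externalities. For strictly increasing $R_2$, this cost is Lasry–Lions monotone only when $R_1$ is affine. Huang and Ma nevertheless derive uniqueness of the stationary equilibrium from the externality alone. They also show that the population converges if everyone follows the stationary policy. That policy, however, need not be a best response while the mean is still moving. Their work does not decide whether the time-dependent equilibrium is unique. Nor does it decide whether long horizon equilibria settle down, the supposition that motivates the stationary equations in [14, Sec. 6.1].

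Our main result, Theorem 1, answers both questions positively when the externality is steep. This means that over a short interval of values of $z$, the incentive to reset rises from negligible to sufficient (Definition 2). Under the regularity assumptions (A1)–(A4), the equilibrium is then unique for every horizon and initial distribution, and it forgets both exponentially fast. The constants are uniform in the discount factor. A finite-state common noise is allowed, provided it shifts the interval only slightly in each period. Theorem 2 shows that the equilibrium is uniformly close to a rule that needs no forecast. Theorem 3 shows that positive externalities alone give neither uniqueness nor convergence.

A steep externality makes the best response very sensitive to the mean field, so we estimate the equations in the opposite direction. We recover the population from its mean, and the cost of risk from the thresholds. Each recovery turns out to be governed by a Markov operator with a Doeblin bound, and steepness makes the two weakly coupled. The operators are built from Siegmund's dual kernel [21]. The idea of exploiting a stable inverse comes from high gain control of minimum phase systems [6].

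Section 2 describes the model and Section 3 treats the best response. Section 4 proves uniqueness and stability. Section 5 covers comparative dynamics and the counterexamples, and Section 6 concludes. The two contraction estimates are proved in Appendix A and the counterexamples in Appendix B.

## 2 The Markov Decision Process Model

### 2.1 Dynamics and Costs

We work with the infinite population model. A player has state $x_t\in[0,1]$ and actions $a_0,a_1$. Under $a_0$ the next state has law $Q(\cdot|x_t)$, and under $a_1$ it is $0$. Write
$$Qf(x)=\int f(y)\,Q(dy|x),\qquad c(x)=\int y\,Q(dy|x),\qquad c_0=c(0).$$

All players observe a finite-state Markov chain $s_t$ with given $s_0$, independent of the individual transitions. A *node* at time $t$ is a history $(s_0,\dots,s_t)$ of positive probability. Quantities indexed by $t$ are functions of the node, and $E_t$ is the conditional expectation. In [14, 15] there is no common noise, so $s_t$ is constant.

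Let $\mu_t$ be the population distribution and $z_t$ its mean. A player minimizes
$$E\Big[\sum_{t=0}^{T}\beta^tR_1(x_t)R_2(z_t,s_t)+\sum_{t=0}^{T-1}\beta^t\gamma\,1_{\{\text{action }a_1\text{ at time }t\}}\Big],\qquad\gamma>0 .$$
Either $T<\infty$ and $0<\beta\le1$, or $T=\infty$ and $0<\beta<1$. We assume the following throughout.

- **(A1)** $Q([x,1]|x)=1$, and $Qf$ is strictly increasing whenever $f$ is.
- **(A2)** For $x<1$, $Q(\cdot|x)$ has a density that is at least $q_0>0$ on $(x,1)$. The function $c$ is Lipschitz with constant $\ell<1$.
- **(A3)** $R_1\ge0$ is Lipschitz and strictly increasing.
- **(A4)** $R_2(\cdot,s)\ge0$ is continuous and nondecreasing.

The density bound and the Lipschitz conditions strengthen the assumptions of [15]. Conditions (A1)–(A2) hold if $Q(\cdot|x)$ is the law of $x+(1-x)X$, where $X$ has a density bounded away from zero on $[0,1]$.

Coupling by quantiles, and using $c(1)=1$, we have
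$$\operatorname{Lip}(Qf)\le\ell\operatorname{Lip}(f),\qquad c(x)\ge x+(1-\ell)(1-x).\tag{1}$$

### 2.2 Dynamic Equilibrium

Given $(z_t)$, the value function is the bounded solution of
$$V_t(x)=R_1(x)R_2(z_t,s_t)+\min\{\beta QE_tV_{t+1}(x),\ \beta E_tV_{t+1}(0)+\gamma\},$$
with $V_T=R_1R_2(z_T,s_T)$ if $T<\infty$. We normalize the costs by
$$r=\frac{R_1-R_1(0)}{R_1(1)-R_1(0)},\qquad p(z,s)=\frac{\beta\,[R_1(1)-R_1(0)]}{\gamma}\,E[R_2(z,s_{t+1})\mid s_t=s].$$
Let $g_t=(\beta/\gamma)[QE_tV_{t+1}-E_tV_{t+1}(0)]$ be the benefit of a reset divided by its cost. With $p_{t+1}=p(z_{t+1},s_t)$, the dynamic programming equation gives
$$g_t=p_{t+1}Qr+\beta Q\bar h_{t+1},\qquad h_t=g_t\wedge1-g_t(0)\wedge1,\tag{2}$$
where $\bar h_{t+1}=E_th_{t+1}$ and $h_T=0$. By induction, $g_t$ and $h_t$ are continuous, nonnegative and nondecreasing. For $T=\infty$, they are uniform limits of their finite horizon versions for the same $(z_t)$, so bounds obtained by such inductions carry over.

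**Definition 1.** An *equilibrium* from $\mu_0$ is a family of measures $0\le\nu_t\le\mu_t$ such that, at every node with $t<T$:

- $\nu_t$ is carried by $\{g_t\le1\}$ and $\mu_t-\nu_t$ by $\{g_t\ge1\}$;
- $\mu_{t+1}=n_t\delta_0+\nu_tQ$, where $n_t=1-\nu_t([0,1])$.

Thus $\nu_t$ describes the players who wait, $n_t$ is the mass that resets, and indifferent players may randomize. Note that $z_{t+1}=\int c\,d\nu_t$. A node is *active* if $n_t>0$.

For a law $\mu$ with tail $u(x)=\mu((x,1])$ and for $n\in[0,1]$, let $\nu$ be the part of $\mu$ left after removing its top mass $n$. The tail of $\nu$ is $(u-n)^+$. Define
$$\Phi(\mu,n)=n\delta_0+\nu Q .$$
We compare laws by $d(\mu,\mu')=\sup_I|\mu(I)-\mu'(I)|$, where $I$ runs over intervals. This distance bounds the difference of the means.

### 2.3 Steep Externalities

Fix $\delta\in(0,1/2)$ and set
$$r_0=Qr(0),\quad \bar p=\frac2{r_0},\quad K=\frac{\bar p\operatorname{Lip}(r)}{1-\ell},\quad \epsilon_0=\frac{q_0}{2K},\quad\eta=(1-\ell)\delta .$$

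**Definition 2.** The externality is *$\lambda$-steep* if for each $s$ there are numbers $\delta\le z^-(s)<z^+(s)\le1-\delta$ such that:

- **(S1)** $p(z',s)-p(z,s)\ge\lambda(z'-z)$ for $z^-(s)\le z\le z'\le z^+(s)$;
- **(S2)** $p(z^-(s),s)<1-\beta+\beta\epsilon_0$;
- **(S3)** $p(z^+(s),s)\le\bar p$, and $p(z^+(s),s)\,Qr(x)>1$ whenever $c(x)>z^+(s)$;
- **(S4)** $|z^+(s')-z^+(s)|\le\eta/16$ whenever the transition $s\to s'$ is possible.

Condition (S3) holds if $p(z^+(s),s)=\bar p$, and (S4) is vacuous without common noise. No upper bound on the slope is imposed.

*Example 1.* Let $R_2(z,s)=s\,e^{\Lambda(z-z_c)}$, where $z_c\in(\delta,1-\delta)$ and $s_t$ is any finite chain with positive values. Define $z^-$ and $z^+$ by $p=\epsilon_0/2$ and $p=\bar p$. Both lie within $O(1/\Lambda)$ of $z_c$. For large $\Lambda$ the externality is therefore $\lambda$-steep with $\lambda=\epsilon_0\Lambda/2$.

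*Example 2.* Let $R_2$ vanish on $[0,z_c]$, where $z_c\in(\delta,1-\delta)$, and have slope bounded away from zero just to the right of $z_c$. Infection risk has this shape at a herd immunity threshold [4]. For all small effort costs $\gamma$, the externality is $\lambda$-steep with $z^-=z_c$ and $\lambda$ proportional to $1/\gamma$.

## 3 Best Response

We first record existence, by the usual argument for anonymous games [17]. It does not use steepness.

**Lemma 1.** *An equilibrium exists from every $\mu_0$.*

*Proof.* Let $\mathbf n$ assign a number $n_t\in[0,1]$ to each node with $t<T$. These families form a compact convex set in the product topology. Define $\mu_{t+1}=\Phi(\mu_t,n_t)$ and then $g_t$. Both depend continuously on $(\mu_0,\mathbf n)$, in the weak and uniform topologies respectively.

Map $\mathbf n$ to the product over nodes of the intervals $[\mu_t(g_t>1),\ \mu_t(g_t\ge1)]$. The left endpoints are lower semicontinuous in $(\mu_0,\mathbf n)$ and the right endpoints are upper semicontinuous. The graph is therefore closed, and a fixed point exists by [11]. Since $g_t$ is nondecreasing, a fixed point is an equilibrium. ∎

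Until Section 5.1, the externality is $\lambda$-steep with $\lambda\ge16\bar p/\eta$. In particular,
$$z^+(s)-z^-(s)\le\bar p/\lambda\le\eta/16.\tag{3}$$
The letter $C$ denotes constants that depend only on $Q$, $r$ and $\delta$. So does the meaning of "large $\lambda$".

**Lemma 2.** *In every equilibrium, $g_t$ is $K$-Lipschitz and*
$$\mu_{t+1}=\Phi(\mu_t,n_t),\qquad z_{t+1}\le z^+(s_t),\qquad z_{t+1}\ge z^-(s_t)\ \text{ if }n_t>0.\tag{4}$$
*At an active node there is a unique threshold $\theta_t\in[0,1]$ with $g_t(\theta_t)=1$, and*
$$\mu_t((\theta_t,1])\le n_t\le\mu_t([\theta_t,1]).\tag{5}$$

*Proof.* Suppose $z_{t+1}>z^+(s_t)$. Then $\nu_t$ charges $\{c>z^+(s_t)\}$. On this set $g_t\ge p_{t+1}Qr>1$ by (S3), a contradiction. Hence $z_{t+1}\le z^+(s_t)$ and $p_{t+1}\le\bar p$.

Write $g_t=Qw$ with $w=p_{t+1}r+\beta\bar h_{t+1}$. By (1), (2) and induction, $\operatorname{Lip}(w)\le K$ and $\operatorname{Lip}(h_t)\le\operatorname{Lip}(g_t)\le\ell K$. Since $w\ge0$ and $w(0)=0$,
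$$g_t(0)\ge q_0\int_0^1w\,dy\ge\epsilon_0w(1)^2=\epsilon_0g_t(1)^2 .$$
It follows that
$$h_t(1)\le\max_{0\le v\le1}(v-\epsilon_0v^2)=1-\epsilon_0.\tag{6}$$

At an active node, $1\le g_t(1)\le p_{t+1}+\beta(1-\epsilon_0)$. Thus $p_{t+1}>0$, so $g_t$ is strictly increasing, and $z_{t+1}>z^-(s_t)$ by (S2). In particular $\nu_t\ne0$, so $g_t(0)\le1$. This gives $\theta_t$, (5) and the first identity in (4). That identity is trivial at an inactive node. ∎

At inactive nodes we put $\theta_t=1$. Let $u_t$ be the tail of $\mu_t$, and let $t_1=\lceil1/\eta\rceil\ge2$.

**Lemma 3.** *There are $\bar\theta<1$ and $t_0\ge t_1$, depending only on $Q$ and $\delta$, such that every flow satisfying (4) has the following properties at times $t<T$.*

*i) If $t\ge1$ and $z_t\ge z^-(s_{t-1})$, then $n_t\ge\eta/2$. This applies at all nodes after an active node, and for all $t\ge t_1$.*

*ii) If $t\ge t_0$, then $u_t(\bar\theta)<n_t$. In an equilibrium this implies $\theta_t\le\bar\theta$.*

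*iii) At an active node of an equilibrium with $t\ge2$, the law $\mu_t$ has density at least $q_0\eta/4$ on $(\theta_t,1)$.*

*Proof.* i) If $z_t\le1-\delta$, then (1) gives $z_{t+1}\ge z_t+\eta-n_t$. If also $z_t\ge z^-(s_{t-1})$, then $z_{t+1}\le z_t+\eta/8$ by (3) and (S4). Hence $n_t\ge\eta/2$. At an inactive node we have $z_t\le z_{t+1}\le1-\delta$, so the mean rises by at least $\eta$. Every history therefore has an active node before time $t_1$.

ii) Choose $0=y_0<y_1<\dots<1$ with $Q((y_{j+1},1]\,|\,y_j)\le\eta/4$. For $t\ge t_1$,
$$u_{t+1}(y_{j+1})\le(u_t(y_j)-\eta/2)^++\eta/4 .$$
By induction, $u_{t+j}(y_j)\le\max\{\eta/4,\,1-j\eta/4\}$. Take $j=\lceil4/\eta\rceil$, $\bar\theta=y_j$ and $t_0=t_1+j$. The bound on $\theta_t$ follows from (5).

iii) Let $\sigma=\nu_{t-1}([0,\theta_t])$. The density in question is at least $q_0\sigma$, so we may suppose $\sigma<\delta$. By (4), $1-n_{t-1}\ge\delta$. Since
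$$\sigma\ge\nu_{t-1}(\{0\})=\min\{n_{t-2},\,1-n_{t-1}\},$$
we get $n_{t-2}\le\sigma$, and so $z_{t-1}\ge c_0(1-n_{t-2})\ge c_0-\sigma$.

Next, $\mu_t(\{0\})=n_{t-1}\le1-\delta$ and $\mu_t((0,\theta_t])\le\sigma$. Using $c_0\delta\ge\eta$, we obtain
$$z_{t+1}\le c_0(1-\delta)+\sigma\le z_{t-1}+2\sigma-\eta .$$
But $z_{t+1}\ge z_{t-1}-3\eta/16$ by (3), (4) and (S4). Hence $\sigma\ge\eta/4$. ∎

## 4 Uniqueness and Stability of Equilibria

We encode the value function as a probability measure. Adjoin to $[0,1)$ a point $*$ below $0$, and call the resulting ordered set $\hat S$. At an active node, define a probability measure $\pi_t$ on $\hat S$ by
$$\pi_t(\{\xi:\xi<x\})=g_t(x)\wedge1,\qquad0\le x\le1 .$$
Put $\pi_T=\delta_*$. In both cases $h_t(x)=\pi_t([0,x))$. Write $\|\pi-\pi'\|=\sup_B|\pi(B)-\pi'(B)|$, and set
$$\kappa=\min\{c_0,r_0\}\,q_0(1-\bar\theta),\qquad\rho=1-\kappa/2,\qquad \alpha_t=\begin{cases}1,&t<t_0,\\1-\kappa,&t\ge t_0.\end{cases}$$

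Consider two equilibria with the same costs and the same $s_0$, the second marked by primes. Their initial laws are arbitrary and their horizons are $T\le T'$.

**Lemma 4.** *Suppose both equilibria are active at a node at time $t<T$. Let $d=d(\mu_t,\mu_t')$ and $\Delta z=z_{t+1}-z'_{t+1}$. Let $b$ be the largest value of $\|\pi_{t+1}-\pi'_{t+1}\|$ over the successors of the node. Then*
$$d(\mu_{t+1},\mu'_{t+1})\le\alpha_td+|\Delta z|/c_0,\tag{7}$$
$$\|\pi_t-\pi'_t\|\le\alpha_tb+K|\theta_t-\theta'_t|.\tag{8}$$
*If $\theta_t\le\theta_t'$, then also*
$$-b\le r_0(p_{t+1}-p'_{t+1})\le K(\theta'_t-\theta_t)+b,\tag{9}$$
$$\mu_t((\theta_t,\theta'_t))+|\Delta z|\le C(d+b/\lambda).\tag{10}$$
*The symmetric statements hold if $\theta_t'\le\theta_t$.*

*Proof.* Estimates (7) and (8) follow from Lemma 3-ii) and Lemmas A.1 and A.2.

Since $g_t(\theta_t)=g_t'(\theta_t')$, equation (2) gives
$$(p_{t+1}-p'_{t+1})\,Qr(\theta_t)=g'_t(\theta'_t)-g'_t(\theta_t)-\beta Q(\bar h_{t+1}-\bar h'_{t+1})(\theta_t).$$
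Here $Qr\ge r_0$ and $|\bar h_{t+1}-\bar h'_{t+1}|\le b$, which proves (9). Both means lie in $[z^-(s_t),z^+(s_t)]$, so (S1) yields
$$-b\le r_0\lambda\,\Delta z\le K(\theta'_t-\theta_t)+b.\tag{11}$$
This proves (10) when the thresholds are equal.

Otherwise take $y\in(\theta_t,\theta'_t)$. By (5), $u_t(\theta_t)\le n_t$ and $u_t'(y)\ge n_t'$. Identity (A.1) then gives, for some $A\in[c_0,1]$,
$$0\le\mu_t((\theta_t,y])\le n_t-n'_t-(u_t-u'_t)(y)\le d-\Delta z/A .$$
Hence $\Delta z\le d$. Combining this with the left inequality in (11) and letting $y\uparrow\theta_t'$ proves (10). ∎

**Lemma 5.** *Fix a node at time $k$, with $2\le k<T$, at which both equilibria are active. For $k\le t\le T$, let $d_t$ and $b_t$ be the maxima of $d(\mu_t,\mu'_t)$ and $\|\pi_t-\pi'_t\|$ over its descendants at time $t$. For large $\lambda$,*
$$d_t+\lambda^{-1/2}b_t\le C\,(\rho^{t-k}d_k+\rho^{T-t}b_T).\tag{12}$$
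*The last term is absent if $T=\infty$.*

*Proof.* By Lemma 3-iii) and (10), at each of these nodes with $t<T$,
$$|\theta_t-\theta'_t|\le C(d_t+b_{t+1}/\lambda).\tag{13}$$
Then (11) gives $|\Delta z|\le C(d_t+b_{t+1})/\lambda$. Put $e_t=\lambda^{-1/2}b_t$. Estimates (7) and (8) imply
$$d_{t+1}\le\alpha_td_t+C\lambda^{-1/2}(d_t+e_{t+1}),\qquad e_t\le\alpha_te_{t+1}+C\lambda^{-1/2}(d_t+e_{t+1}).$$

A product of $j$ consecutive factors $\alpha_t$ is at most $C(1-\kappa)^j$. Iterate the first inequality forward and the second backward, using $e_t\le1$ if $T=\infty$. This gives
$$d_t+e_t\le C(\rho^{t-k}d_k+\rho^{T-t}b_T)+C\lambda^{-1/2}\sum_{k\le j<T}(1-\kappa)^{|t-j|}(d_j+e_{j+1}).$$

For $\epsilon>0$ let $W_t=\rho^{t-k}d_k+\rho^{T-t}b_T+\epsilon$. The number $X=\sup_t(d_t+e_t)/W_t$ is finite. Since $W_j\le\rho^{-|t-j|}W_t$ and $1-\kappa<\rho$, we obtain $X\le C+C\lambda^{-1/2}X$. For large $\lambda$ this gives $X\le2C$. Let $\epsilon\downarrow0$. ∎

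**Theorem 1.** *Assume (A1)–(A4). There are $\lambda_0$, $C$ and $\rho\in(0,1)$, depending only on $Q$, $r$ and $\delta$, such that the following holds whenever the externality is $\lambda$-steep with $\lambda\ge\lambda_0$.*

*i) For every horizon and every $(s_0,\mu_0)$ there is exactly one equilibrium.*

*ii) Two equilibria with the same $s_0$, arbitrary initial laws and horizons $T\le T'$ satisfy, at every node with $t<T$,*
$$d(\mu_t,\mu'_t)+|\theta_t-\theta'_t|\le C(\rho^t+\rho^{T-t}).$$
*The last term is absent if $T=T'$.*

*Proof.* Part ii) is trivial for $t<t_1$. For $t\ge t_1$, apply (12) and (13) with $k=t_1$. Here $d_k\le1$ and $b_T\le1$, and $b_T=0$ if $T=T'<\infty$.

For part i), existence is Lemma 1. Uniqueness needs a further argument, because $\mu_0$ is arbitrary and Lemma 3-iii) is unavailable in the first two periods.

*Step 1: the first disagreement.* Suppose two equilibria with the same data differ. Take a node at the earliest time $\tau$ at which their reset masses differ, say $m=n_\tau-n'_\tau>0$. Then $\mu_\tau=\mu'_\tau$. Put $a=\theta_\tau$ and $t=\tau+1$.

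The measure $\nu'_\tau-\nu_\tau$ is nonnegative, has mass $m$ and is carried by $[a,1]$. Therefore
$$g'_\tau(a)\le1=g_\tau(a),\qquad z'_t-z_t\ge c_0m,\qquad d(\mu_t,\mu'_t)\le m,\qquad\mu_t\ge\mu'_t\ \text{ on }[0,a).$$
Both $z_t$ and $z_t'$ lie in $[z^-(s_\tau),z^+(s_\tau)]$. By (2) and (S1),
$$\lambda c_0r_0\,m\le(p'_t-p_t)\,Qr(a)\le\beta Q(\bar h_t-\bar h'_t)(a).\tag{14}$$
If $t=T$, the right side is zero, a contradiction. So $t<T$, and by Lemma 3-i) both equilibria are active at all descendants before time $T$.

The measure $\nu_\tau\le\nu'_\tau$ has mass at least $\delta$ on $[0,a]$. Hence $\mu_t$ and $\mu'_t$ both have density at least $q_0\delta$ on $(a,1)$. Let $d$ and $b$ be the maxima of $d(\mu_{t+1},\mu'_{t+1})$ and $\|\pi_{t+1}-\pi'_{t+1}\|$ over the descendants at time $t+1$.

*Step 2: a one-sided bound.* We claim that at each descendant at time $t$,
$$h_t-h'_t\le C(m+b)\quad\text{on }[a,1].\tag{15}$$
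If $\theta_t,\theta'_t\ge a$, then (10) and the density bound give $|\theta_t-\theta'_t|\le C(m+b)$, and (15) follows from (8).

Suppose instead that $\min\{\theta_t,\theta'_t\}<a$. We show that
$$\theta'_t\le a+C(m+b),\qquad r_0(p'_{t+1}-p_{t+1})\le b.\tag{16}$$

- If $\theta_t\le\theta'_t$, the first inequality follows from (10) and the density bound. The second is (9).
- If $\theta'_t<\theta_t$, then $\theta'_t<a$, which gives the first inequality. On $[0,\theta'_t]$ we have $\nu_t=\mu_t\ge\mu'_t\ge\nu'_t$, and this interval carries $\nu'_t$. Hence $z_{t+1}\ge z'_{t+1}$, which gives the second.

For $y\ge a$, it follows from (2) and (16) that
$$h_t(y)-h'_t(y)\le[1-g'_t(a)\wedge1]+[g'_t(0)-g_t(0)]\le K(\theta'_t-a)^++2b .$$
This proves (15).

*Step 3: conclusion.* The law $Q(\cdot|a)$ is carried by $[a,1]$. So (14) and (15) give $m\le Cb/\lambda$ for large $\lambda$. By (7) and (10),
$$d\le C(m+b/\lambda)\le Cb/\lambda .$$
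If $t+1=T$, then $b=0$. Otherwise Lemma 5 with $k=t+1$ gives $b\le C\lambda^{1/2}d\le C\lambda^{-1/2}b$, so again $b=0$ for large $\lambda$. Thus $m=0$, a contradiction. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\beta<1$.*

*i) The infinite horizon equilibrium is Markov: $\mu_{t+1}=\Psi_{s_t}(\mu_t)$ for weakly continuous maps $\Psi_s$.*

*ii) For each sequence $(s_t)_{t\in\mathbb Z}$ with possible transitions, this recursion has exactly one solution $(\mu_t^*)_{t\in\mathbb Z}$, and $\mu_t^*$ depends only on $(s_j)_{j<t}$. Along this sequence, every equilibrium of horizon $T\le\infty$ satisfies*
$$d(\mu_t,\mu_t^*)\le C(\rho^t+\rho^{T-t}),\qquad 0\le t<T.$$

*iii) Without common noise, $\mu_t^*$ is constant and is the distribution of the unique stationary equilibrium.*

*Proof.* The continuation of an equilibrium from any node is an equilibrium, so uniqueness defines $\Psi_s$. Uniqueness and the closed graph property in Lemma 1 give continuity.

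Consider the images of the set of all laws under $\Psi_{s_{t-1}}\circ\dots\circ\Psi_{s_{t-j}}$, for $j\ge1$. They are nonempty, weakly compact and nested. By Theorem 1 their $d$-diameters are at most $C\rho^j$. They therefore intersect in a single point $\mu_t^*$, and these points form the only two-sided solution. The estimate is Theorem 1-ii) with $\mu_0'=\mu_0^*$ and $T'=\infty$.

Without common noise the construction does not depend on $t$. Every stationary equilibrium gives a two-sided solution, so there is only one. ∎

If the stationary threshold is positive, this is a pure threshold equilibrium in the sense of [15]. If it is zero, the players at state $0$ randomize.

## 5 Comparative Dynamics

The equilibrium is close to a rule that involves no optimization. Fix targets $\zeta(s)\in[z^-(s),z^+(s)]$. Put $\hat\mu_0=\mu_0$ and $\hat\mu_{t+1}=\Phi(\hat\mu_t,\hat n_t)$, where $\hat n_t$ is the least mass for which the next mean is at most $\zeta(s_t)$. In words, the worst players reset until the target is met.

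**Theorem 2.** *Under the hypotheses of Theorem 1, $d(\mu_t,\hat\mu_t)\le C/\lambda$ at every node.*

*Proof.* Both flows satisfy (4), so Lemma 3-ii) and Lemma A.1 apply. With $d_t=d(\mu_t,\hat\mu_t)$,
$$d_{t+1}\le\alpha_td_t+|z_{t+1}-\hat z_{t+1}|/c_0 .$$
We have $\hat z_{t+1}=\zeta(s_t)\wedge\int c\,d\hat\mu_t$, while $z_{t+1}$ lies between the two numbers $z^\pm(s_t)\wedge\int c\,d\mu_t$. Hence $|z_{t+1}-\hat z_{t+1}|\le d_t+\bar p/\lambda$. Since $d_0=0$, this gives $d_t\le C/\lambda$ for $t\le t_0$. For $t\ge t_0$ both flows are active, and so $d_{t+1}\le(1-\kappa)d_t+\bar p/(c_0\lambda)$. ∎

In Example 2 we may take $\zeta=z_c$. As $\gamma\to0$, the whole equilibrium path then converges at rate $O(\gamma)$, uniformly in time. The limit does not depend on $\beta$, $R_1$ or the horizon.

*Remark 1.* Consider a stationary equilibrium with mean $z^*\in(0,1)$ for any positive $R_2$, monotone or not. A regulator can replace $R_2(z)$ by $R_2(z^*)e^{\Lambda(z-z^*)}$ through a transfer that vanishes at $z^*$. The stationary equilibrium is preserved. For large $\Lambda$, Example 1 and Corollary 1 show that it attracts the equilibrium from every initial law.

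*Remark 2.* The sign of the externality matters. Without common noise, let $p$ be decreasing, with $p(0)=\bar p$ and $p(c_0)<\epsilon_0$. Estimate (6) still holds. If everyone resets, then $g_t\ge2$. If nobody does, then $z_{t+1}\ge c_0$ and $g_t<1$. Thus every sequence $n_t\in\{0,1\}$ is an equilibrium.

### 5.1 Special Case

Let $Q(\cdot|x)$ be uniform on $[x,1]$, as in [15, Sec. 5.1], and let there be no common noise. Then (A1)–(A2) hold with $q_0=1$ and $\ell=1/2$. The next theorem, proved in Appendix B, shows that steepness cannot simply be omitted.

**Theorem 3.** *Let the noise be uniform and $\gamma>0$.*

*i) Let $\beta\in(0,1]$, and let $R_1$ be any non-affine function satisfying (A3). There are an initial law and a continuous, positive, strictly increasing $R_2$ for which the game with $T=2$ has at least two equilibria.*

*ii) For every $\beta<1$ close enough to $1$, there are an $R_1$ satisfying (A3) and a continuous, positive, strictly increasing $R_2$ for which the infinite horizon game has an equilibrium with periodic, nonconstant mean.*

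For $\beta<1$, these games meet the hypotheses under which there is at most one stationary threshold equilibrium [14, Theorem 7].

## 6 Conclusion

Under (A1)–(A4), sufficiently steep positive externalities make the equilibrium of the binary game unique and globally stable, with constants independent of the discount factor and the horizon. Positive externalities that are not steep guarantee neither property.

The constant $\lambda_0$ produced by the proof is large, and we have not tried to optimize it. In particular, Theorem 1 is not claimed to cover the numerical example of [15]. Heterogeneous effort costs need a new argument, because the population mean then no longer determines the reset mass of each type.

## Appendix A: Two Contraction Estimates

For $y\in[0,1)$ put $k_y(x)=Q((y,1]\,|\,x)$. This function is nondecreasing, with $k_y(1)=1$. It is continuous, because $Q(\cdot|x)$ is weakly continuous by (1) and has no atom at $y$. Considering $y\le\bar\theta$ and $y>\bar\theta$ separately, we get from (A2) that
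$$k_y(0)+1-k_y(\bar\theta)\ge q_0(1-\bar\theta).\tag{A.0}$$

Extend tails to $\hat S$ by $u(*)=1$. For two laws with tails $u,u'$, put $D=u-u'$. Then $d(\mu,\mu')=\sup_{\hat S}D-\inf_{\hat S}D$.

**Lemma A.1.** *Let $\Delta z$ be the mean of $\Phi(\mu,n)$ minus the mean of $\Phi(\mu',n')$. There are $A\in[c_0,1]$ and $\bar D\in[\inf D,\sup D]$ such that*
$$n-n'=\bar D-\Delta z/A.\tag{A.1}$$
*Moreover,*
$$d(\Phi(\mu,n),\Phi(\mu',n'))\le\alpha\,d(\mu,\mu')+|\Delta z|/c_0 .$$
*This holds with $\alpha=1$ always, and with $\alpha=1-\kappa$ if $u(\bar\theta)\le n$ and $u'(\bar\theta)\le n'$.*

*Proof.* Following [21], define a probability measure $P(y,\cdot)$ on $\hat S$ by $P(y,\{\xi<x\})=k_y(x)$. By Fubini's theorem, the tail of $\Phi(\mu,n)$ at $y\in[0,1)$ is
$$\int(u(\xi)-n)^+\,P(y,d\xi).$$

Put $m=n-n'$ and write
$$(u-n)^+-(u'-n')^+=\chi\,(D-m),\qquad0\le\chi\le1 .$$
We can take $\chi(*)=1$, and $\chi=0$ at every point of $[0,1)$ where both $u\le n$ and $u'\le n'$. The difference $\tilde D$ of the new tails satisfies
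$$\tilde D(y)+m=\int[\chi D+(1-\chi)m]\,P(y,d\xi),\qquad\tilde D(*)+m=m.\tag{A.2}$$

Let $\varpi=\int_0^1P(y,\cdot)\,dy$. This probability measure has $\varpi(\{*\})=c_0$. Integrating (A.2) gives $\Delta z=\int\chi(D-m)\,d\varpi$. This is (A.1), with
$$A=\int\chi\,d\varpi,\qquad\bar D=A^{-1}\int\chi D\,d\varpi .$$
The average $\bar D$ gives weight at least $c_0$ to $D(*)$.

Substitute (A.1) into the right sides of (A.2). Every value of $\tilde D+m$ becomes an average of values of $D$, plus a number between $0$ and $-\Delta z/A$. This proves the estimate with $\alpha=1$.

Under the extra hypothesis, $\chi=0$ on $[\bar\theta,1)$. The average at $y$ then gives $D(*)$ weight at least $k_y(0)+c_0(1-k_y(\bar\theta))$, and the average at $*$ gives it weight at least $c_0$. By (A.0) all these weights are at least $\kappa$. Hence the averages lie in an interval of length $(1-\kappa)\,d(\mu,\mu')$. ∎

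**Lemma A.2.** *In the setting of Lemma 4,*
$$\|\pi_t-\pi'_t\|\le\alpha b+K|\theta_t-\theta'_t| .$$
*This holds with $\alpha=1$ always, and with $\alpha=1-\kappa$ if both thresholds are at most $\bar\theta$.*

*Proof.* Put $k_*=0$ and $\bar\pi=E_t\pi_{t+1}$. Then $Q\bar h_{t+1}(x)=\int k_y(x)\,\bar\pi(dy)$. For $\theta\in[0,1]$, define a Markov kernel on $\hat S$ by
$$M_\theta(y,\{\xi<x\})=\beta k_y(x\wedge\theta)+[1-\beta k_y(\theta)]\,\frac{Qr(x\wedge\theta)}{Qr(\theta)} .$$
The condition $g_t(\theta_t)=1$ gives $p_{t+1}=[1-\beta Q\bar h_{t+1}(\theta_t)]/Qr(\theta_t)$. Substituting this into (2) shows that
$$\pi_t=\bar\pi M_{\theta_t},\qquad\pi'_t=\bar\pi'M_{\theta'_t}.$$

A Markov kernel does not increase $\|\cdot\|$. For $\theta\le\bar\theta$ and every $y\in\hat S$, (A.0) gives
$$M_\theta(y,\{*\})\ge r_0\,[1-\beta(k_y(\theta)-k_y(0))]\ge\kappa .$$
Therefore $\|\bar\pi M_{\theta_t}-\bar\pi'M_{\theta_t}\|\le\alpha b$.

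By symmetry assume $\theta_t\le\theta'_t$. The measure $\bar\pi'M_{\theta_t}$ has distribution function $(\tilde p\,Qr+\beta Q\bar h'_{t+1})\wedge1$, where $\tilde p$ is chosen to make the threshold equal to $\theta_t$. Clearly $\tilde p\ge p'_{t+1}$. This measure thus dominates $\pi'_t$ on $\{\xi<\theta_t\}$ and vanishes elsewhere. Consequently
$$\|\bar\pi'M_{\theta_t}-\pi'_t\|=g'_t(\theta'_t)-g'_t(\theta_t)\le K(\theta'_t-\theta_t).$$
The triangle inequality completes the proof. ∎

## Appendix B: Proof of Theorem 3

It suffices to construct $p$, which is a constant multiple of $R_2$. We write $\mathrm{id}$ for the identity function.

### B.1 Two Equilibria

For $0<a<\theta<1$ define
$$\Delta_\varphi(a,\theta)=\frac1{1-a}\int_a^\theta Q\varphi(x)\,dx-Q\varphi(0).$$
The function $\Delta_{\rm id}$ is strictly increasing in $\theta$. It vanishes at $\vartheta(a)=\sqrt{3+a^2}-1\in(a,1)$.

We claim that $\Delta_r(a,\vartheta(a))\ne0$ for some $a$. Otherwise $F(a)=\int_a^1(Qr-2r_0c)\,dx$ satisfies $F(a)=F(\vartheta(a))$. The iterates of $\vartheta$ tend to $1$, so $F=0$ and $Qr=2r_0c$. This forces $r$ to be affine, contrary to hypothesis. Fix such an $a$.

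Let $\mu_0=\delta_a$. Suppose mass $m\in(0,1)$ waits at time $0$, and the threshold at time $1$ is $\theta$. Then
$$z_1=m\,c(a),\qquad z_2=\tfrac12+m\,\Delta_{\rm id}(a,\theta).$$
By (2), this is an equilibrium provided $p(z_1)=p_1$ and $p(z_2)=p_2$, where
$$p_2=\frac1{Qr(\theta)},\qquad p_1=\frac{1-\beta\{Q[(p_2Qr)\wedge1](a)-p_2r_0\}}{Qr(a)}>0 .$$
The function $Qr$ has a continuous positive derivative on $[0,1)$, so we may use $p_2$ as the parameter in place of $\theta$. Differentiation gives
$$\frac{dp_1}{dp_2}=-\frac{\beta\,\Delta_r(a,\theta)}{Qr(a)}<1,\tag{B.1}$$
because $\Delta_r>-r_0\ge-Qr(a)$. In particular $p_1=p_2$ for at most one $\theta$.

Choose $\theta$ near $\vartheta(a)$ such that $\Delta_r\Delta_{\rm id}<0$, $|\Delta_{\rm id}|<a/2$ and $p_1\ne p_2$. The difference $z_1-z_2$ is negative for $m$ near $0$ and positive for $m$ near $1$. Choose $m$ such that $(z_1-z_2)(p_1-p_2)>0$.

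Form a second candidate, marked by tildes, with $\tilde m=m+\epsilon$ and $\tilde p_2=p_2+\epsilon^2\operatorname{sign}\Delta_{\rm id}$. For small $\epsilon>0$ we have $\tilde z_1>z_1$, and $\tilde p_1>p_1$ by (B.1). Also $\tilde z_2-z_2=\epsilon\Delta_{\rm id}+O(\epsilon^2)$ has the sign of $\tilde p_2-p_2$. The four points $(z_j,p_j)$ and $(\tilde z_j,\tilde p_j)$ therefore lie on the graph of a continuous, positive, strictly increasing function $p$. For this $p$ both candidates are equilibria. ∎

### B.2 A Periodic Equilibrium

Fix $r$ and $\theta\in(0,1)$. By [15, Lemma D.4], $\theta$ is the optimal threshold for some constant weight $p^\circ>0$. Let $G$ be the closed-loop kernel of this policy. It is uniformly ergodic [15, Lemma A.2]; denote its invariant law by $\mu^\circ$ and the mean by $z^\circ$. For $|w|\le1$ put
$$A_\varphi(w)=\sum_{j\ge0}w^j\,[Q(\cdot|\theta)-\delta_0]\,G^j\varphi .$$

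*Step 1: a sufficient condition.* Let $\omega=e^{2\pi i/J}$ with $J\ge4$, and suppose that
$$A_r(\beta\omega)\,A_{\rm id}(\bar\omega)\ \text{ is real and negative.}\tag{B.2}$$
Let $v_t=\operatorname{Re}(e^{i\psi}\omega^t)$, with $\psi$ chosen so that $v_0,\dots,v_{J-1}$ are distinct. Let a player face the weights $p_t=p^\circ+\epsilon v_t$. The normalized value function solves
$$W_t=p_tr+\beta\min\{QW_{t+1},\,W_{t+1}(0)+1\}.$$
It differs from the stationary one, $W^\circ$, by $O(\epsilon)$. Since $QW^\circ$ has a positive derivative at $\theta$, the optimal thresholds satisfy $\theta_t-\theta=O(\epsilon)$.

The identity $W_t-W^\circ=\epsilon v_tr+\beta G(W_{t+1}-W^\circ)$ therefore holds outside an interval of length $O(\epsilon)$ around $\theta$. Inside that interval its error is $O(\epsilon)$. For $x$ near $\theta$, the laws $Q(\cdot|x)G^j$ and $\delta_0G^j$ have uniformly bounded densities near $\theta$. Iteration gives
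$$g_t(x)-g^\circ(x)=\epsilon\sum_{j\ge0}\beta^jv_{t+1+j}\,[Q(\cdot|x)-\delta_0]G^jr+O(\epsilon^2).$$
Evaluating at $x=\theta_t$, we obtain, for some $k_1>0$,
$$\theta_t-\theta=-k_1\epsilon\operatorname{Re}\big(e^{i\psi}\omega^{t+1}A_r(\beta\omega)\big)+o(\epsilon).$$

Under these periodic thresholds, the probability of being at $0$ after four steps is bounded below from every state. Hence there is a $J$-periodic flow $\mu_t$. With oriented integrals, it satisfies
$$\mu_{t+1}-\mu^\circ=\sum_{j\ge0}\Big(\int_\theta^{\theta_{t-j}}[Q(\cdot|x)-\delta_0]\,\mu_{t-j}(dx)\Big)G^j ,$$
which is $O(\epsilon)$ in total variation. The density of $\mu_t$ at $x$ is $\int_{[0,x\wedge\theta_{t-1})}(1-y)^{-1}\mu_{t-1}(dy)$. It tends to a constant $k_2>0$ as $x\to\theta$ and $\epsilon\to0$. Therefore
$$z_t-z^\circ=-k_1k_2\,\epsilon\operatorname{Re}\big(e^{i\psi}\omega^tA_r(\beta\omega)A_{\rm id}(\bar\omega)\big)+o(\epsilon).$$

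By (B.2), the leading term is a positive multiple of $\epsilon v_t$. For small $\epsilon$, the $J$ points $(z_t,p_t)$ thus lie on the graph of a continuous, positive, strictly increasing function $p$. For this $p$ the periodic flow is an equilibrium.

*Step 2: computing $A_\varphi$.* Let $\varphi$ be continuous and increasing with $\varphi(0)=0$, and let $|w|<1$. The function $U=\sum_jw^jG^j\varphi$ equals $\varphi+wU(0)$ on $[\theta,1]$ and $\varphi+wQU$ on $[0,\theta)$. Hence $A_\varphi(w)=Q\varphi(\theta)-(1-w)U(0)$ and $U(0)=w\int_0^1U$. On $[0,\theta)$,
$$\frac d{dx}\Big[(1-x)^{-w}\int_x^1U\Big]=-(1-x)^{-w}\varphi(x).$$
Solving for $U(0)$ and integrating by parts gives
$$A_\varphi(w)=\frac{\int_0^\theta[1-w(1-x)^{1-w}]\,d\varphi(x)+[Q\varphi(\theta)-\varphi(\theta)]\,[1-w(1-\theta)^{1-w}]}{1-w^2(1-\theta)^{1-w}}.\tag{B.3}$$
By continuity this also holds for $|w|=1$, $w\ne1$. For $\varphi=r$ and $\varphi=\mathrm{id}$, the numerator and the denominator have positive real parts. For $\varphi=\mathrm{id}$ the numerator is $2(1-w)/(2-w)+O(1-\theta)$.

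*Step 3: choosing the parameters.* Take $J=\lfloor1/(1-\beta)\rfloor$ and $\theta=1-e^{-lJ}$, where $l\in(3/4,1)$. As $\beta\uparrow1$, we have $J(1-\beta\omega)\to1-2\pi i$ and
$$JA_{\rm id}(\bar\omega)\to\frac{4\pi i}{1-e^{-2\pi il}} .$$
This limit has argument $\pi l$.

Put $\phi(a)=\arg(1-e^{-a(1-2\pi i)})$. For $a\in\{1/4,3/4\}$, let $r_a$ be a Lipschitz, strictly increasing approximation of the unit step at $1-e^{-aJ}$, with $r_a(0)=0$ and $r_a(1)=1$. By (B.3), the approximations can be chosen so that
$$\arg A_{r_a}(\beta\omega)+\arg A_{\rm id}(\bar\omega)\to\phi(a)-\phi(l)+\pi l\qquad\text{as }\beta\uparrow1 .$$
We have $\phi(1/4)<0<\phi(3/4)$ and $\phi(1)=0$. Fix $l$ so close to $1$ that the limit is below $\pi$ for $a=1/4$ and above $\pi$ for $a=3/4$.

For $\beta$ close to $1$, the two sums of arguments then lie on opposite sides of $\pi$. The sum varies continuously along convex combinations of $r_{1/4}$ and $r_{3/4}$. Some combination $r$ therefore satisfies (B.2), and we take $R_1=r$. ∎
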